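# The tail threshold for exponential convergence of Sinkhorn's algorithm with power costs and radial marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Sinkhorn's algorithm, with its usual initialization, for the cost $|x-y|^p$ on $\mathbb R^d$, $p\ge2$. The marginals are rotation invariant, with regularly decaying densities of the type $\exp(-|x|^a)$ and $\exp(-|y|^b)$, where $a\ge b$. Eckstein's extension of Hilbert's metric gives exponential convergence for $b>p$. We prove exponential convergence in total variation whenever $1/a+(p-1)/b\le2$, and we show that it fails otherwise if the two tails differ in order or in scale. Both statements hold for every regularization parameter. When it fails and $a=b$ or $a>1$, we determine the stretched exponential rate. In particular, for centered isotropic Gaussians with different variances, convergence is exponential if and only if $p\le4$, and the error is $\exp(-\Theta(n^{2/(p-2)}))$ for $p>4$. The lower bound requires no symmetry.

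## 1 Introduction

For bounded costs, Sinkhorn's algorithm converges exponentially because it contracts Hilbert's projective metric [2, 4, 9]. Eckstein [8] carried this argument over to unbounded costs, assuming that the tail exponent of the marginals exceeds the growth exponent of the cost. His model case is a power of the distance together with densities of exponential power type. For Gaussian marginals it covers all powers below two.

We determine how far the conclusion extends in this model case when the marginals are rotation invariant. For tails of the same order, half of the growth exponent suffices, and in general nothing less does. For Gaussians, the critical power is four. Beyond the threshold, the algorithm changes the potentials too slowly to build the displacement that the tails require.

### 1.1 Setting and summary of the main results

Fix $d\ge1$, $\varepsilon>0$ and, unless stated otherwise, $p\ge2$. Let $K(x,y)=\exp(-|x-y|^p/\varepsilon)$. For probability measures $\mu,\nu$ on $\mathbb R^d$ with finite $p$-th moments, let $\pi^*$ be the minimizer of
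$$\int|x-y|^p\,d\pi+\varepsilon H(\pi\,|\,\mu\otimes\nu)$$
over the set $\Pi(\mu,\nu)$ of couplings, where $H$ is relative entropy. Sinkhorn's algorithm starts from $v_0\equiv1$ and sets, for $n\ge1$,
$$u_n(x)=\frac1{\int K(x,y)v_{n-1}(y)\,\nu(dy)},\qquad v_n(y)=\frac1{\int K(x,y)u_n(x)\,\mu(dx)},\qquad \frac{d\pi_n}{d\mu\otimes\nu}=u_nKv_n .$$

We use three notions for the marginals.

- A probability measure has **tail order** $a>0$ if its Lebesgue density satisfies $C^{-1}e^{-C|x|^a}\le f(x)\le Ce^{-|x|^a/C}$ for some $C$.
- It is **regular of order** $a$ if $f(x)$ depends only on $|x|$ and is within constant factors of $e^{-V(|x|)}$, where $V\in C^1$ and $V'(r)$ is within constant factors of $(1+r)^{a-1}$. This implies tail order $a$. The density need not be continuous.
- Measures $\mu,\nu$ of tail orders $a\ge b$ have **separated tails** if $a>b$, or if $a=b$ and there are a nonzero seminorm $N$ and $\Lambda>1$ such that
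$$\nu(N>\Lambda R)\ge2\mu(N>R)\quad\text{for all large }R,\tag{1}$$
or the same holds with $\mu$ and $\nu$ exchanged.

For example, the densities proportional to $e^{-\alpha|x|^a}$ are regular of order $a$, and different values of $\alpha$ give separated tails. We always assume $a\ge b$, so that the marginal of larger tail order is fitted first. The rate is governed by
$$\tau:=\frac1a+\frac{p-1}b-1,\qquad\bar\tau:=\max\{\tau,1\}.$$

The first result is the lower bound.

**Theorem 1.1.** *Let $\mu,\nu$ have tail orders $a\ge b$ and separated tails, and assume $\tau>1$. Then there is $C$ such that, for all large $n$,*
$$\|\pi_n-\pi^*\|_{TV}\ge\exp(-Cn^{1/\tau}).$$

*Proof.* This is contained in Theorem 3.2. ∎

The second result shows that for regular marginals there is no other obstruction.

**Theorem 1.2.** *Let $\mu,\nu$ be regular of orders $a\ge b$, and assume $a=b$ or $a>1$. Then there are $C,c>0$ such that, for all $n\ge1$,*
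$$\|\pi_n-\pi^*\|_{TV}\le C\exp(-cn^{1/\bar\tau}).$$

*Proof.* See Theorem 6.3. ∎

If $a>b$ and $\tau\le1$, then automatically $a>1$. Hence, for regular marginals with separated tails, convergence is exponential **if and only if**
$$\frac1a+\frac{p-1}b\le2 .$$
For $a=b$ this reads $a\ge p/2$, whereas [8, Theorem 1.2] requires $a>p$. For the quadratic cost and standard Gaussian $\mu$ it reads $b\ge2/3$, which includes marginals $\nu$ without any exponential moment. For Gaussians we obtain the following classification.

**Corollary 1.3.** *Let $p>0$, $\mu=\mathcal N(0,\alpha_1I_d)$ and $\nu=\mathcal N(0,\alpha_2I_d)$ with $\alpha_1,\alpha_2>0$. If $p\le4$ or $\alpha_1=\alpha_2$, then $\pi_n\to\pi^*$ exponentially in total variation. Otherwise,*
$$\|\pi_n-\pi^*\|_{TV}=\exp\big(-\Theta(n^{2/(p-2)})\big).$$
*For $p>4$, the lower bound holds for any two nondegenerate Gaussians with different covariance matrices.*

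*Proof.* The case $p<2$ is [8, Theorem 1.2]. For $p\ge2$ we have $\tau=p/2-1$, and we apply Theorems 1.1 and 1.2 and Corollary 6.4. Different covariances give separated tails with $N(x)=|x\cdot e|$, where $e$ is a direction in which the variances differ. ∎

The exponent $\tau$ has an informal interpretation in terms of Hilbert's metric. The tails of mass $e^{-S}$ begin at radii of order $S^{1/a}$ and $S^{1/b}$. There, the densities are roughly constant on shells of widths $S^{1/a-1}$ and $S^{1/b-1}$. For separated tails, the mixed derivative of the cost between these shells has order $S^{(p-2)/b}$. The product of the last three quantities is $S^{\tau-1}$, and it measures Birkhoff's projective diameter of the radial kernel on the two shells. The threshold is thus the point at which these local diameters become unbounded.

We do not track the dependence of the constants on $\varepsilon$ and $d$. We prove no upper bound without rotation invariance, nor in the range $b<a\le1$.

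Section 2 collects basic properties of the iteration, and Section 3 proves the lower bound. Section 4 reduces the radial problem to the half-line, Section 5 establishes a conductance estimate, and Section 6 derives the upper bounds.

### 1.2 Related literature

The closest work is [8], which allows measurable costs and assumes only tail bounds on the marginals. Akyildiz, Del Moral and Míguez [1] obtain exponential convergence by Lyapunov methods when the marginal potentials dominate the averaged cost. In our setting, this requires $b\ge p$. In the same range, Ghosal and Nutz [10] prove the rate $O(1/n)$ in relative entropy for every $\varepsilon$. Brannan and Gerolin [3] show convergence without a rate for all nonnegative integrable costs.

A second line of work uses convexity. Conforti, Durmus and Greco [6] treat the quadratic cost. Chiarini, Conforti, Greco and Tamanini [5] obtain exponential convergence for every $\varepsilon$ for classes of log-concave, weakly log-concave and light-tailed marginals, including cases in which one marginal is not sub-Gaussian. Their Euclidean examples have costs with bounded Hessian on the supports. We refer to [7] for a survey.

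Failure of exponential convergence is well understood for matrices with zero entries; see [17] and the references therein. We are not aware of an earlier example with Gaussian marginals and a smooth convex cost, nor of an exponential rate for Gaussians with $2<p\le4$.

Successive marginals of the algorithm are related by Markov kernels, so that divergences between them decrease. This is known [1, 13]. We turn it into strict decay using the concave envelopes of Lovász and Simonovits [14] and the random level sets of Morris and Peres [15]. Spectral gaps were applied to finite matrix scaling in [12], and the monotonicity arguments below are standard for totally positive kernels [11]. The main new ingredient is Proposition 5.1, which bounds the sum of two conductances for a coupling of which only one marginal is known.

## 2 Setting and notation

The constants $c,C>0$ may change from line to line. They depend only on $d,p,\varepsilon,\mu,\nu$, unless stated otherwise. We write $f\asymp g$ for $cg\le f\le Cg$, and $L(t):=\log(e/t)$ for $t\in(0,1]$. The total variation distance is the supremum over Borel sets.

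Let $\tilde\pi_n$ have density $u_nKv_{n-1}$ with respect to $\mu\otimes\nu$. Then $\tilde\pi_n\in\Pi(\mu,\nu_n)$ and $\pi_n\in\Pi(\mu_n,\nu)$, where
$$\frac{d\nu_n}{d\nu}=\frac{v_{n-1}}{v_n},\qquad\frac{d\mu_n}{d\mu}=\frac{u_n}{u_{n+1}} .$$
We arrange these marginals in one sequence of pairs,
$$(\xi_{2n-1},\zeta_{2n-1}):=(\nu_n,\nu),\qquad(\xi_{2n},\zeta_{2n}):=(\mu,\mu_n).$$
The couplings $\tilde\pi_n$ and $\pi_n$ share the conditional law of $x$ given $y$. Likewise, $\pi_n$ and $\tilde\pi_{n+1}$ share that of $y$ given $x$. Hence a single Markov kernel maps $\xi_j$ to $\xi_{j+1}$ and $\zeta_j$ to $\zeta_{j+1}$.

**Lemma 2.1.** *Let $F$ be concave on $[0,1]$. If $\zeta_j(A)\le F(\xi_j(A))$ for all Borel sets $A$, then this holds at all later indices. The same is true with $\xi$ and $\zeta$ exchanged.*

*Proof.* Given $B$, let $\varphi$ be the kernel applied to $\mathbf 1_B$. By Jensen's inequality,
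$$\zeta_{j+1}(B)=\int_0^1\zeta_j(\varphi>z)\,dz\le\int_0^1F(\xi_j(\varphi>z))\,dz\le F(\xi_{j+1}(B)).\qquad∎$$

**Lemma 2.2.** *Let $\mu,\nu$ have tail orders $a\ge b$.*

*(i) If $a>b$, then $M:=\int u_1\,d\mu<\infty$ and $\xi_j\le M\zeta_j$ for all $j$.*

*(ii) If $a=b$, there are $M$ and $\theta\in(0,\frac12]$ such that $\xi_j(A)\le M\zeta_j(A)^\theta$ and $\zeta_j(A)\le M\xi_j(A)^\theta$ for all $j$ and $A$.*

*Proof.* By Lemma 2.1, it suffices to take $j=1$. Using $K\le1$ and integrating over unit balls, we find
$$1\le u_1(x)\le Ce^{C|x|^b},\qquad ce^{-C|y|^a}\le\frac{d\nu_1}{d\nu}(y)\le\int u_1\,d\mu .\tag{2}$$
This gives (i). If $a=b$, then for all $R\ge0$,
$$\nu_1(A)\le\mu(|x|>R)+Ce^{CR^a}\nu(A),\qquad\nu(A)\le\nu(|y|>R)+Ce^{CR^a}\nu_1(A).$$
Both tails are at most $Ce^{-cR^a}$. Optimizing over $R$ gives (ii). ∎

## 3 A lower bound for Sinkhorn's algorithm

Lemma 3.1 shows that the potentials grow at most linearly in $n$ outside a small set. Theorem 3.2 compares this with the growth that any coupling requires.

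**Lemma 3.1.** *Let $\mu,\nu$ have tail orders $a\ge b$. For all $T\ge0$ and $n\ge1$,*
$$\mu(|\log u_n|>nT)\le Cne^{-cT}.$$
*If $a=b$, then also $\nu(\log v_n>nT)\le Cne^{-cT}$.*

*Proof.* The set $A=\{u_{k+1}/u_k>e^T\}$ satisfies $\mu_k(A)\le e^{-T}$, so $\mu(A)\le Ce^{-cT}$ by Lemma 2.2. Markov's inequality gives $\mu(u_k/u_{k+1}>e^T)\le e^{-T}$, and (2) gives $\mu(|\log u_1|>T)\le Ce^{-cT}$. A union bound proves the first claim.

If $a=b$, the set $\{v_k/v_{k-1}>e^T\}$ has $\nu_k$-mass at most $e^{-T}$, and thus $\nu$-mass at most $Ce^{-cT}$. The second claim follows in the same way. ∎

**Theorem 3.2.** *Let $\mu,\nu$ have tail orders $a\ge b$ and separated tails, and let $\tau>0$. Then, for all large $n$,*
$$\inf_{\pi\in\Pi(\mu,\nu)}\|\pi_n-\pi\|_{TV}\ge\exp(-Cn^{1/\tau}).$$

*Proof.* Put $S=(C_3n)^{1/\tau}$, $R=S^{1/a}$ and $T=C_2S$. We choose first $C_2$, then $C_3\ge1$, and then $n$ large. Let $G=\{|\log u_n|\le nT\}$. We construct a set $D$ such that, for every $\pi\in\Pi(\mu,\nu)$,
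$$\pi(D)\ge e^{-C_1S}-Cne^{-cT},\qquad \sup_D u_nKv_n\le\exp\big(2nT+CS-cS^{1+\tau}\big),\tag{3}$$
where $C_1,C,c$ do not depend on $C_2,C_3$.

*Case $a=b$.* Suppose that (1) holds; the exchanged condition is treated identically. Let
$$D=\{(x,y):N(x)\le R,\ N(y)>\Lambda R,\ x\in G,\ v_n(y)\le e^{nT}\}.$$
The first two conditions hold with $\pi$-probability at least $\frac12\nu(N>\Lambda R)\ge e^{-C_1S}$. Lemma 3.1 controls the other two. On $D$ we have $|x-y|^p\ge cR^p=cS^{1+\tau}$, which proves (3).

*Case $a>b$.* Let $\rho=c_1S^{1/b}$, with $c_1$ so small that $\nu(|y|>\rho)\ge2\mu(|x|>R)$ for large $S$. Let
$$D=\{(x,y):|x|\le R,\ |y|>\rho,\ x\in G\}.$$
The first part of (3) follows as before.

For large $n$ we have $\rho\ge8R\ge8$. Given $(x,y)\in D$, let $B_y$ be the unit ball centered at $3Ry/|y|$. For $x'\in B_y$ we have $|x'-y|\le|y|-2R$, while $|x-y|\ge|y|-R$. Hence
$$K(x,y)\le e^{-cR\rho^{p-1}}K(x',y).$$
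If $C_2$ is large, Lemma 3.1 gives $\mu(B_y\cap G)\ge\frac12\mu(B_y)\ge e^{-CS}$. Restricting the integral defining $v_n(y)$ to $B_y\cap G$ yields the second part of (3), since $R\rho^{p-1}\asymp S^{1+\tau}$.

To conclude, note that $n\le S^\tau$. For large $C_2$, (3) therefore gives $\pi(D)\ge\frac34e^{-C_1S}$. Since $S^{1+\tau}=C_3nS$, for large $C_3$ it also gives $\pi_n(D)\le\frac14e^{-C_1S}$. ∎

## 4 Reduction to the half-line

From now on, $\mu$ and $\nu$ are regular. The functions $u_n,v_n$ are then radial. They are the Sinkhorn iterates for the laws of $|x|$ and $|y|$ and the kernel
$$\int_{\mathbb S^{d-1}}\exp(-|xe_1-y\omega|^p/\varepsilon)\,d\omega,\qquad x,y\ge0,$$
where $d\omega$ is the uniform probability measure.

We keep the symbols $K,\mu,\nu,\pi_n,\xi_j,\zeta_j$ for these objects on $[0,\infty)$. Lemmas 2.1 and 2.2 remain valid. The distance $\|\xi_j-\zeta_j\|_{TV}$ is unchanged, because $d\xi_j/d\zeta_j$ is radial. Note that $K(x,y)\le e^{-|x-y|^p/\varepsilon}$, with equality if $xy=0$. We write $\bar\nu(y)=\nu((y,\infty))$, and similarly for other measures.

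Lemma 4.1 compares $K$ with a totally positive kernel. Lemma 4.2 records the properties of the marginals that we need.

**Lemma 4.1.** *There is a symmetric $k\in C^2([0,\infty)^2)$ with $K\asymp e^k$ and $\partial_x\partial_yk\asymp(1+|x-y|)^{p-2}$.*

*Proof.* Put $z=x-y$ and $h=xy|e_1-\omega|^2$. Then
$$|xe_1-y\omega|^p-|z|^p=(z^2+h)^{p/2}-|z|^p\asymp h|z|^{p-2}+h^{p/2}.$$
With $h'=h(1+|z|)^{p-2}$, this is always at least $ch'-C$, and it is at most $C$ if $h'\le1$. The cap $\{|e_1-\omega|\le r\}$ has measure $\asymp(r\wedge1)^{d-1}$. Therefore
$$K(x,y)\asymp e^{-|z|^p/\varepsilon}\big(1+xy(1+|z|)^{p-2}\big)^{-(d-1)/2}.$$

For small $\eta>0$, the function $\chi(z)=|z|^p/\varepsilon-\eta e^{-z^2}$ satisfies $\chi''\asymp(1+|z|)^{p-2}$. For $A,B\ge1$, set
$$w(z)=(A+z^2)^{(p-2)/2},\qquad G=xy\,w(z),\qquad k=-\chi(z)-\tfrac{d-1}2\log(B+G).$$
Then $K\asymp e^k$. Moreover,
$$\partial_x\partial_yG=w+zw'-G\frac{w''}w,\qquad\partial_xG\,\partial_yG=G(w+zw')-G^2\Big(\frac{w'}w\Big)^2 .$$
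Here $|zw'|\le pw$ and $|w''/w|+(w'/w)^2\le C/A$. Hence
$$|\partial_x\partial_y\log(B+G)|\le C(w/B+1/A),$$
with $C$ independent of $A$ and $B$. Choosing first $A$ and then $B$ large gives $\partial_x\partial_yk\asymp\chi''(z)$. ∎

We use the oriented integral
$$\Xi(x,x';y,y'):=\int_x^{x'}\!\!\int_y^{y'}\partial_1\partial_2k=k(x,y)+k(x',y')-k(x,y')-k(x',y).$$
For intervals $I=[x,x']$ and $J=[y,y']$, we also denote it by $\Xi(I\times J)$. This is the projective diameter of the kernel $e^k$ on $I\times J$. By Lemma 4.1 and $p\ge2$,
$$\Xi(I\times J)\asymp|J|\int_I\big(1+\operatorname{dist}(x,J)+|J|\big)^{p-2}dx .\tag{4}$$

**Lemma 4.2.** *The following statements hold for $\nu$, and likewise for $\mu$ with $a$ in place of $b$.*

*(i) Every interval $J\subset\{\bar\nu\ge t\}$ lies in $[0,CL(t)^{1/b}]$ and satisfies*
$$|J|\le C\Big(\nu(J)^{1/d}+L(t)^{1/b-1}\,\frac{\nu(J)}t\Big).$$

*(ii) There are $c_0\in(0,\frac12]$ and $C_0$ with the following property. Call $J=[y_1,y_2]$ short if $\nu(J)\le c_0\bar\nu(y_1)$. If $J$ is short and $\Xi(I\times J)\ge1$, then*
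$$\int_{y>y_2}e^{-\Xi(I\times[y_2,y])}\,\nu(dy)+\int_{y<y_1}e^{-\Xi(I\times[y,y_1])}\,\nu(dy)\le C_0\,\nu(J).$$

*Proof.* Modifying $V(y)-(d-1)\log(1+y)$ on a bounded set, we can write the density of $\nu$ as
$$f(y)\asymp(y\wedge1)^{d-1}e^{-W(y)},\qquad W'\asymp1/\ell,\qquad\ell(y):=(1+y)^{1-b}.$$
Integration gives $\bar\nu\asymp\ell e^{-W}$ and $L(\bar\nu(y))\asymp(1+y)^b$, as well as
$$\nu([y,y+h])\asymp h\,((y+h)\wedge1)^{d-1}e^{-W(y)}\qquad\text{for }h\le\ell(y).\tag{5}$$

(i) The inclusion follows from the estimate for $L(\bar\nu)$. The interval $J\cap[0,1]$ has length at most $C\nu(J)^{1/d}$. On the rest of $J$ we have $f\asymp\bar\nu L(\bar\nu)^{1-1/b}\ge c\,tL(t)^{1-1/b}$.

(ii) Let $h=|J|$. By (4), there is a constant $\gamma>0$ such that $\Xi(I\times J')\ge\gamma|J'|/h$ for every interval $J'$ adjacent to $J$ with $|J'|\ge h$. So the left-hand side is at most
$$e^{2\gamma}\int e^{-\gamma|y-y_1|/h}\,\nu(dy).$$
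For all $y\ge0$,
$$W(y_1)-W(y)\le C\frac{|y-y_1|}{\ell(y_1)},\qquad y\wedge1\le(y_2\wedge1)\Big(1+\frac{|y-y_1|}h\Big).$$
By (5), taking $c_0$ small forces $h/\ell(y_1)$ to be as small as we wish. We may thus assume $W(y_1)-W(y)\le\gamma|y-y_1|/(2h)$. The integral is then at most $Ch(y_2\wedge1)^{d-1}e^{-W(y_1)}\asymp\nu(J)$. ∎

## 5 Conductance of Sinkhorn's couplings

This section shows that the kernels of the algorithm have no narrow bottlenecks. The relation $a\ge b$ is not used, so the result also holds with the two coordinates exchanged.

Let $\pi\in\Pi(\mu',\nu)$ have density $uKv$ with respect to $\mu\otimes\nu$, where $u,v$ are positive and measurable. Nothing is assumed about $\mu'$. Write $P_x$ for the conditional law of $y$ given $x$, and $Q_y$ for that of $x$ given $y$. For a Borel set $B$, let
$$\varphi(x)=P_x(B),\qquad s=\int\varphi\,d\mu,\qquad t=\int\varphi\,d\mu'=\nu(B).$$

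**Proposition 5.1.** *For every $\beta>0$ there are $\kappa,c>0$, independent of $u,v,B$, with the following property. Assume $0<s,t\le1-\beta$, and let $\sigma\in(0,1]$ be such that*
$$\Xi(I\times J)\le1\quad\text{for all intervals } I\subset\{\bar\mu\ge\kappa s\},\ J\subset\{\bar\nu\ge\kappa t\}\text{ with }\mu(I)\le\sigma s,\ \nu(J)\le\sigma t.\tag{6}$$
*Then*
$$\frac1s\int\varphi(1-\varphi)\,d\mu+\frac1t\int\varphi(1-\varphi)\,d\mu'\ge c\sigma .\tag{7}$$

The proof examines a point $x_0$ with $\varphi(x_0)=\frac12$. If $P_{x_0}$ is concentrated, then $P_x$ varies slowly in $x$ and the first term is large. If $P_{x_0}$ is spread out, then $Q_y$ varies slowly in $y$ and the second term is large.

*Proof.* **Step 1: choice of $x_0$.** Replace $K$ by $e^k$, and $v$ by $1/\int e^{k(x,\cdot)}u(x)\,\mu(dx)$. The second marginal remains $\nu$, while $\mu'$, $\varphi$ and $1-\varphi$ change by bounded factors. It thus suffices to prove (7) for the new objects, with the numbers $s,t$ unchanged.

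The normalizing integrals of $P_x$ and $Q_y$ are finite almost everywhere. Since $k(x,y)-k(x,0)$ is nondecreasing in $x$ and $k$ is symmetric, they are finite everywhere. By dominated convergence, $\varphi$ and $v$ are continuous. Both families of conditional laws have monotone likelihood ratios, so they are stochastically increasing.

There is $\kappa_0\in(0,\frac12]$, depending on $\beta$, such that $\varphi$ and $1-\varphi$ both have $\mu$-integral at least $2\kappa_0s$ and $\mu'$-integral at least $2\kappa_0t$. Put $\kappa=\kappa_0/16$. Let $R$ be the first point at which $\bar\mu(R)=\kappa_0s$ or $\bar\mu'(R)=\kappa_0t$.

Suppose that $\varphi\ne\frac12$ on $[0,R]$. Then either $\varphi(1-\varphi)\ge\varphi/2$ throughout this interval, or $\varphi(1-\varphi)\ge(1-\varphi)/2$ throughout. One of the terms in (7) is then at least $\kappa_0/2$. We may therefore assume that there is $x_0$ with
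$$\varphi(x_0)=\tfrac12,\qquad\bar\mu(x_0)\ge\kappa_0s,\qquad\bar\mu'(x_0)\ge\kappa_0t .$$

**Step 2: the shape of $P_{x_0}$.** Let $q=dP_{x_0}/d\nu$, which is continuous and positive. Let $G=[g_-,g_+]$ leave $P_{x_0}$-mass $\frac18$ on each side, and put $\Delta=1/\max_Gq$. Stochastic monotonicity gives
$$\bar\nu(g_+)\ge\tfrac18\bar\mu'(x_0)\ge\tfrac18\kappa_0t.\tag{8}$$
From the product form of $\pi$,
$$\frac{dQ_{y'}}{dQ_y}(x)=\frac{q(y')}{q(y)}e^{\Xi(x_0,x;y,y')},\qquad\frac{q(y)}{q(y')}=\int e^{\Xi(x_0,x;y,y')}\,Q_y(dx).\tag{9}$$
Splitting the integral at $x_0$ shows that $1/q$ is the sum of a nondecreasing and a nonincreasing function, both nonnegative. Hence
$$q(y)\ge\tfrac12\min\{q(y_1),q(y_2)\}\qquad\text{for }y_1\le y\le y_2.\tag{10}$$

Let $x_-(y)$ and $x_+(y)$ be the lower and upper quartiles of $Q_y$. For $y>y_2$, (9) gives $q(y)\le4q(y_2)e^{-\Xi(x_0,x_+(y_2);y_2,y)}$, and there is a mirror bound for $y<y_1$. By Lemma 4.2(ii), for every short $J=[y_1,y_2]$ and every $x$,
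$$\begin{aligned}\Xi(x,x_+(y_2);y_1,y_2)\ge1\ &\Longrightarrow\ \int_{y>y_2}q(y)e^{\Xi(x_0,x;y_2,y)}\,\nu(dy)\le4C_0q(y_2)\nu(J),\\ \Xi(x_-(y_1),x;y_1,y_2)\ge1\ &\Longrightarrow\ \int_{y<y_1}q(y)e^{\Xi(x_0,x;y_1,y)}\,\nu(dy)\le4C_0q(y_1)\nu(J).\end{aligned}\tag{11}$$
Set $\eta=\min\{\frac1{10},\frac1{32C_0}\}$, $m=e^{2/\eta}$ and $c_1=c_0\kappa_0/(8m)$.

**Step 3: the case $\Delta\le c_1\sigma t$.** Let $y_*\in G$ satisfy $q(y_*)=1/\Delta$. By (8), intervals with endpoint $y_*$ and $\nu$-mass at most $m\Delta$ are short and lie in $\{\bar\nu\ge\kappa t\}$. There is $y_2>y_*$ with
$$\Delta\le\nu([y_*,y_2])\le m\Delta,\qquad q(y_2)\,\nu([y_*,y_2])\le\eta,$$
since otherwise $\int q\,d\nu\ge\eta\log m=2$. By (9),
$$\tfrac34e^{-\Xi(x_0,x_+(y_2);y_*,y_2)}\le\frac{q(y_2)}{q(y_*)}\le\frac1{10},$$
and therefore $\Xi(x_0,x_+(y_2);y_*,y_2)\ge2$.

If $\nu([0,y_*])\le m\Delta$, put $y_1=0$. Otherwise choose $y_1<y_*$ in the same way as $y_2$, which gives $\Xi(x_-(y_1),x_0;y_1,y_*)\ge2$.

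Let $J=[y_1,y_2]$, so that $\nu(J)\le2m\Delta\le\sigma t$. Let $I$ be the interval with left endpoint $x_0$ and $\mu(I)=\kappa_0\sigma s/2$. By (6), $\Xi(I\times J)\le1$. For every $x\in I$, the first line of (11) thus applies to $[y_*,y_2]$. The second applies to $[y_1,y_*]$ if $y_1>0$.

Taking $x=x_0$ gives $P_{x_0}(J^c)\le8C_0\eta\le\frac14$. Hence both $B\cap J$ and $J\setminus B$ have $P_{x_0}$-mass at least $\frac14$.

For general $x\in I$, the law $P_x$ is proportional to $e^{\Xi(x_0,x;y_*,y)}P_{x_0}(dy)$. The exponential factor lies in $[1/e,e]$ on $J$. By (11), its integral over $J^c$ is at most $e/4$. It follows that $\varphi$ and $1-\varphi$ are at least $1/(8e^2)$ on $I$. So the first term in (7) is at least $c\sigma$.

**Step 4: the case $\Delta>c_1\sigma t$.** Put $\delta=\eta c_1\sigma t/2<\eta\Delta/2$. Call a subinterval of $G$ with $\nu$-mass $\delta$ a cell. Cells exist because $\nu(G)\ge\frac34\Delta$, and they are short by (8).

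Some cell $J$ satisfies $\nu(B\cap J)\ge\delta/16$. Indeed, otherwise a covering by cells gives $\nu(B\cap G')\le(\nu(G')+\delta)/16$ for every interval $G'\subset G$. Apply this to the convex hull of $G\cap\{q>z\}$, on which $q>z/2$ by (10). Integrating over $z$ gives the contradiction
$$\frac14\le P_{x_0}(B\cap G)\le\frac1{16}\int_0^{1/\Delta}\big(\nu(q>z/2)+\delta\big)\,dz\le\frac3{16}.$$
The same argument applies to $B^c$. Sliding the cell continuously, we find a cell $J=[y_1,y_2]$ in which both $B$ and $B^c$ have $\nu$-mass at least $\delta/16$.

For this cell and $x=x_0$, both conclusions in (11) are false. Their left-hand sides are at least $\frac18$, whereas $4C_0\delta/\Delta\le\frac1{16}$. So both hypotheses in (11) fail, and $I=[x_-(y_1),x_+(y_2)]$ satisfies $\Xi(I\times J)<2$.

By stochastic monotonicity, $Q_y(I)\ge\frac12$ for $y\in J$. For $y,y'\in J$, (9) shows that $dQ_{y'}/dQ_y$ varies by a factor of at most $e^2$ on $I$. It is therefore at least $e^{-2}/2$ there, and
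$$\int(1-\varphi)\,dQ_y+\int\varphi\,dQ_{y'}\ge\tfrac14e^{-2}.$$
Average this over $y\in B\cap J$ and $y'\in J\setminus B$, and use
$$\int\varphi(1-\varphi)\,d\mu'=\int_B\int(1-\varphi)\,dQ_y\,\nu(dy)=\int_{B^c}\int\varphi\,dQ_{y'}\,\nu(dy').$$
We obtain $\int\varphi(1-\varphi)\,d\mu'\ge c\delta$. So the second term in (7) is at least $c\sigma$. ∎

## 6 Convergence of Sinkhorn's algorithm

Lemma 6.1 converts (7) into a strict version of Lemma 2.1. Proposition 6.2 provides the envelope from which the contraction starts. Theorem 6.3 combines the two, and Corollary 6.4 treats equal Gaussians.

**Lemma 6.1.** *Let $F(z)=z+rz^\theta+\delta$, with $r>0$, $\delta\ge0$ and $\theta\in(0,\frac12]$. Let $\xi,\zeta$ be probability measures with $\zeta(A)\le F(\xi(A))$ for all $A$. For $0\le\varphi\le1$ with $s=\int\varphi\,d\xi>0$, define $\lambda$ by*
$$t:=\int\varphi\,d\zeta=F(s)-\lambda rs^\theta.$$
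*Then $\lambda\ge0$, and if $\lambda\le\frac12$,*
$$\frac1s\int\varphi(1-\varphi)\,d\xi+\frac1t\int\varphi(1-\varphi)\,d\zeta\le10\sqrt{\lambda/\theta}.$$

*Proof.* Let $Z$ be uniform on $(0,1)$ and $X=\xi(\varphi>Z)/s$, so that $\mathbb EX=1$. From $t\le\mathbb EF(sX)$, Jensen's inequality and the Cauchy–Schwarz inequality,
$$\lambda\ge1-\mathbb EX^\theta\ge2\theta(1-\mathbb E\sqrt X)=\theta\,\mathbb E(\sqrt X-1)^2\ge\tfrac\theta4(\mathbb E|X-1|)^2 .$$

Now let $\lambda\le\frac12$, so that $F(s)\le2t$. The variable $Y=\zeta(\varphi>Z)/t$ has mean one and satisfies
$$t(Y-1)\le F(sX)-F(s)+\lambda rs^\theta\le F(s)\big((X-1)_++\lambda\big).$$
Hence $\mathbb E|Y-1|\le2\mathbb E|X-1|+4\lambda$. Finally,
$$\frac1s\int\varphi(1-\varphi)\,d\xi=\mathbb E[(1-2Z)(X-1)]\le\mathbb E|X-1|,$$
and likewise for $\zeta$ and $Y$. Adding the two bounds proves the claim. ∎

**Proposition 6.2.** *Assume $a=b$ or $a>1$. There are $M_1$, $C$ and $\theta\in(0,\frac12]$ such that, for all large $S$, all $j\ge CS^{\bar\tau}$ and all $A$,*
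$$\xi_j(A)\vee\zeta_j(A)\le M_1\big(\xi_j(A)\wedge\zeta_j(A)\big)^\theta+e^{-S}.\tag{12}$$
*If $a=b$, this holds for all $j\ge1$.*

*Proof.* For $a=b$, use Lemma 2.2(ii). Let $a>\max\{b,1\}$. Since $\xi_j\le M\zeta_j$, it suffices to find, for every large $S$, an index $n\le CS^{\bar\tau}$ with
$$\mu_{n+1}(A)\le e^{-S}+e^{C_*S}\mu(A)\qquad\text{for all }A.\tag{13}$$
Indeed, by Lemma 2.1, all later pairs then satisfy $\zeta_j(A)\le e^{-S'}+e^{C_*S'}\xi_j(A)$ for every large $S'\le S$, provided $j\ge CS^{\bar\tau}$. The choice $S'=S\wedge\frac{\log(1/\xi_j(A))}{C_*+1}$ gives (12). If this $S'$ is not large, then $\xi_j(A)\ge c$ and (12) holds after increasing $M_1$.

**Step 1: preliminary bounds.** Write
$$\Xi(x,y)=\Xi(0,x;0,y),\qquad U_n(x)=K(x,0)u_n(x),\qquad Z_n(y)=\int e^{\Xi(x,y)}U_n(x)\,\mu(dx).$$
The function $Z_n$ is nondecreasing. Since $K(x,y)\asymp K(x,0)K(0,y)e^{\Xi(x,y)}$,
$$u_nKv_n\asymp\frac{U_n(x)e^{\Xi(x,y)}}{Z_n(y)},\qquad\frac1{U_{n+1}(x)}\asymp\int\frac{e^{\Xi(x,y)}}{Z_n(y)}\,\nu(dy).\tag{14}$$

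We have $\int\log u_n\,d\mu\ge0$ and $\int\log v_n\,d\nu\ge0$, because $u_1\ge1$, $v_0=1$ and the increments are relative entropies. By Jensen's inequality, $\int K(\cdot,0)u_n\,d\mu$ and $\int K(0,\cdot)v_n\,d\nu$ are at least $c$. Also, $u_{n+1}\le Mu_n$ by Lemma 2.2(i). Consequently,
$$Z_n\ge c,\qquad U_n\le C,\qquad\int u_n\,d\mu\le M^n.\tag{15}$$

Choose $\rho=C_1S^{1/b}$ such that $\bar\nu(\rho/2)\le e^{-S}$, and put $z_n=Z_n(\rho)$. By (14),
$$U_{n+1}(x)\le\frac{Cz_n\,e^{-\Xi(x,y)}}{\nu([y,\rho])}\qquad\text{for }y<\rho.\tag{16}$$

**Step 2: decay of $z_n$.** Let $n+1\le\rho^p$. Fix $C_2\ge2$ so large that $K(x,\rho)/K(0,\rho)\le M^{-\rho^p}$ for $x>C_2\rho$. For $1\le X\le C_2\rho$, split the integral defining $z_{n+1}$ into three ranges.

- The range $x\le X$ contributes at most $Ce^{CX\rho^{p-1}}$, by (15).
- The range $X<x\le C_2\rho$ contributes at most $z_ne^{CS-cX^a}$. Here we use (16) with $y=\rho-\rho^{1-p}$, for which $\Xi(0,x;y,\rho)\le C$ and $\nu([y,\rho])\ge e^{-CS}$.
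- The range $x>C_2\rho$ contributes at most $C$, by (15).

Put $E(X)=\exp(C_3X\rho^{p-1})$ and $X_0=C_4S^{1/a}$, with $C_3,C_4$ large. The first and third bounds also give $z_1\le E(C_2\rho)$, and all three give
$$z_{n+1}\le E(X)+e^{-cX^a}z_n\qquad\text{for }X_0\le X\le C_2\rho .$$
For large $S$ we have $e^{-cX^a}\le\frac12$. So the bound $z_n\le3E(2X)$ improves to $3E(X)$ within $\lceil CX^{1-a}\rho^{p-1}\rceil$ steps.

Apply this to the numbers $X=2^iX_0\le C_2\rho$ in decreasing order. Since $a>1$, we obtain $z_n\le3E(X_0)$ for some
$$n\le C(X_0^{1-a}\rho^{p-1}+\log S)\le CS^{\bar\tau}.$$
The first of these bounds shows that $n+1\le\rho^p$ holds throughout, if $S$ is large.

**Step 3: a density bound.** For this $n$, we show that $u_{n+1}Kv_{n+1}\le e^{CS}$ on $\{y\le\rho/2\}$. This implies (13).

By (4), we can choose $X_1=C_5X_0$ with $\Xi(0,X_1;\rho/2,3\rho/4)\ge\log E(X_0)$. For $x\ge X_1$, the density bound follows from (14), (15) and (16), the last applied at $3\rho/4$.

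It remains to treat $x\le X_1$. Note that $X_1\le\rho$ for large $S$. Choose $Y=C_6\rho\ge\rho$ with $M\bar\nu(Y)\le\frac12\bar\mu(X_1)$. Since $\tilde\pi_{n+1}$ has marginals $\mu$ and $\nu_{n+1}\le M\nu$, its conditional law at some point $x\ge X_1$ gives mass at most $\frac12$ to $(Y,\infty)$. At that point,
$$\int_{y>Y}\frac{e^{\Xi(x,y)}}{Z_n(y)}\,\nu(dy)\le C\int_{y\le Y}\frac{e^{\Xi(x,y)}}{Z_n(y)}\,\nu(dy).$$
The ratio of these integrals increases with $x$. For $x\le X_1$, we may therefore restrict the integral in (14) to $y\le Y$, where $|\partial_x\Xi|\le C\rho^{p-1}$.

It follows that, for fixed $y\le\rho/2$, the density of $\pi_{n+1}$ varies by a bounded factor on each subinterval of $[0,X_1]$ of length $\rho^{1-p}$. Each such interval has $\mu$-mass at least $e^{-CS}$, and the density has $\mu$-integral one. This proves the bound. ∎

**Theorem 6.3.** *Let $\mu,\nu$ be regular of orders $a\ge b$, with $a=b$ or $a>1$. Then $\|\xi_j-\zeta_j\|_{TV}\le C\exp(-cj^{1/\bar\tau})$, and the iterates on $\mathbb R^d\times\mathbb R^d$ satisfy $\|\pi_n-\pi^*\|_{TV}\le C\exp(-cn^{1/\bar\tau})$.*

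*Proof.* Fix a large $S$ and take $\theta$ from Proposition 6.2. Let $r_j$ be the smallest $r\ge0$ such that
$$|\xi_j(A)-\zeta_j(A)|\le r\big(\xi_j(A)\wedge\zeta_j(A)\big)^\theta+2e^{-S}\qquad\text{for all }A .$$
In the range of $j$ covered by (12), we have $r_j\le M_1$. We claim that in this range
$$r_{j+1}\le(1-cS^{1-\bar\tau})\,r_j.\tag{17}$$
By Lemma 2.1, we may assume $r_j>0$.

Take $j=2n$ and a Borel set $B$. We use the notation of Section 5 with $\pi=\pi_n$, so that $s=\xi_{j+1}(B)$ and $t=\zeta_{j+1}(B)$. For odd $j$, the argument is the same with the transpose of $\tilde\pi_n$, and the exponents $a,b$ change places in (19) below.

If $s+t>1$, passing to $B^c$ preserves $|s-t|$ and decreases $s\wedge t$. So we may assume $s+t\le1$. Since the measures are equivalent, we may also assume $s,t>0$. Define $\lambda$ by
$$|s-t|=(1-\lambda)r_j(s\wedge t)^\theta+2e^{-S}.$$
We must show $\lambda\ge cS^{1-\bar\tau}$, and may assume $\lambda\le\frac12$.

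Then $s\vee t\ge2e^{-S}$, so (12) gives $s\vee t\le2M_1(s\wedge t)^\theta$. Together with $s+t\le1$, this implies
$$L:=L(s)\asymp L(t),\qquad L\le CS,\qquad s\vee t\le1-\beta\tag{18}$$
for a constant $\beta>0$.

We verify (6) for $\sigma=c_2L^{(1-\bar\tau)/2}$, with $c_2\le1$ small. The masses $s,t$ are exponentially small in $L$. So Lemma 4.2(i) shows that intervals as in (6) lie in $[0,CL^{1/b}]$ and satisfy
$$|I|\le Cc_2^{1/d}L^{\frac{1-\bar\tau}2+\frac1a-1},\qquad|J|\le Cc_2^{1/d}L^{\frac{1-\bar\tau}2+\frac1b-1}.\tag{19}$$
Hence
$$\Xi(I\times J)\le CL^{(p-2)/b}|I||J|\le Cc_2^{2/d}L^{\tau-\bar\tau}\le1 .$$
Apply Proposition 5.1, and apply Lemma 6.1 with $\xi$ being the measure that gives $\varphi$ the smaller integral. We obtain $c\sigma\le10\sqrt{\lambda/\theta}$, which proves (17).

After a further $CS^{\bar\tau}$ steps we have $r_j\le e^{-S}$, and thus $\|\xi_j-\zeta_j\|_{TV}\le3e^{-S}$. Since $S$ was arbitrary, the first statement follows.

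We now return to $\mathbb R^d$. There,
$$\|\tilde\pi_n-\pi_n\|_{TV}=\|\nu_n-\nu\|_{TV},\qquad\|\pi_n-\tilde\pi_{n+1}\|_{TV}=\|\mu_n-\mu\|_{TV}.$$
Summing these increments shows that $\pi_n$ converges at the stated rate to some $\pi_\infty\in\Pi(\mu,\nu)$.

Write the density of $\pi_\infty$ as $Kw$. Along a subsequence, $u_n(x)v_n(y)\to w(x,y)$ almost everywhere. Hence $w(x,y)w(x',y')=w(x,y')w(x',y)$ almost everywhere. By Fubini's theorem, $w(x,y)=u(x)v(y)$, and the marginal constraints force $u,v>0$ almost everywhere. For a nonnegative cost in $L^1(\mu\otimes\nu)$, a coupling with density $uKv$ is the unique optimizer [16, Theorems 2.1 and 4.2]. Thus $\pi_\infty=\pi^*$. ∎

Finally, we show that the separation assumption in Theorem 1.1 cannot be dropped.

**Corollary 6.4.** *If $\mu=\nu=\mathcal N(0,\alpha I_d)$ and $p>2$, then $\|\pi_n-\pi^*\|_{TV}\le Ce^{-cn}$.*

*Proof.* Let $f$ be the Gaussian density on $\mathbb R^d$ and $\gamma=p/(2p-2)\in(\frac12,1)$. Then $1/u_1=fg$, where
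$$g(x)=\int\exp\Big(-\frac{|z|^p}\varepsilon-\frac{2x\cdot z+|z|^2}{2\alpha}\Big)dz .$$
Symmetry in $z$ and Young's inequality give $c\le g(x)\le C\exp(C|x|^{2\gamma})$. Hence
$$c\exp(-C|y|^{2\gamma})\le\frac{d\nu_1}{d\nu}(y)=\int\frac{K(x,y)}{g(x)}\,dx\le C .$$
By Lemma 2.1, for all $j$, $A$ and $R$,
$$\xi_j(A)\le C\zeta_j(A),\qquad\zeta_j(A)\le Ce^{-cR^2}+Ce^{CR^{2\gamma}}\xi_j(A).$$
Taking $R^2=CL$, we can supplement (18) by $|\log(s/t)|\le CL^\gamma$.

We claim that (6) now holds for a small constant $\sigma$. On the half-line, define $Y$ by $\bar\nu(Y)=\min\{1,(s\vee t)e^{L^\gamma}\}$, and let $I,J$ be as in (6). By Lemma 4.2(i), their intersections with $[0,Y]$ have lengths at most $C\sigma^{1/d}e^{-cL^\gamma}$. Since $I,J\subset[0,CL^{1/2}]$, the part of $I\times J$ with a coordinate below $Y$ contributes at most $C\sigma^{1/d}$ to $\Xi(I\times J)$.

On the remaining part, both coordinates lie in the interval
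$$\{\kappa(s\wedge t)\le\bar\nu\le(s\vee t)e^{L^\gamma}\}.$$
On this interval $-\log\bar\nu$ varies by at most $CL^\gamma$, and for large $L$ its derivative is $\asymp L^{1/2}$. So the interval has length at most $CL^{\gamma-1/2}$; for bounded $L$ this is immediate. Since $|I|,|J|\le C\sigma^{1/d}L^{-1/2}$, the remaining part contributes at most
$$C\sigma^{2/d}L^{(\gamma-1/2)(p-2)-1}\le C\sigma^{2/d},$$
because $(\gamma-\frac12)(p-2)=\frac{p-2}{2p-2}<1$. This proves the claim.

As (12) holds from $j=1$, the proof of Theorem 6.3 now applies with $\bar\tau$ replaced by $1$. ∎
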